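# The Price of Optimal Space Partitioning in Self-Organizing Trees With Black-Box Region Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A self-organizing tree of depth $D$ competes with all prunings of its own partition at average regret $O(\sqrt{2^D/T})$, while evaluating only $D+1$ region classifiers per instance. We study how far this guarantee extends to the best partition in hindsight. We treat the region classifiers as black boxes and allow $q$ evaluations per instance on average, where $2\le q\le 2^D$. If a classifier may change after it is evaluated, the minimax regret is $\Theta(\min\{1,2^D/\sqrt{qT}\})$ already when only the sign of each separator is unknown. Thus no routing scheme improves, beyond a constant factor, on evaluating the whole tree for a subsample of the stream. For i.i.d. data in the plane and $T\ge 2^{44D}$, we prove the nearly tight lower bound $2^{D-O(D/\log D)}/\sqrt{qT}$ for learners that choose a hyperplane tree before seeing each instance. The proof embeds a recursive secret sharing scheme in a planar partition. Finally, for i.i.d. data, a learner that may use overlapping regions and revisit stored instances attains $\sqrt{2^D/T}+2^{3D/4}/\sqrt{qT}$, up to a factor polynomial in $D$, the dimension and $\log T$. Hence, finding a near-optimal partition takes exponentially (in $D$) more evaluations than predicting as well as one.**

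***Index Terms*—Online learning, self-organizing tree, space partitioning, lower bound, limited advice, secret sharing.**

## I. Introduction

Tree classifiers are attractive for streaming data because an instance visits a single path, although the model contains exponentially many local classifiers. Ozkan, Vanli and Kozat [1] exploit this in a self-organizing tree, which mixes all prunings by exponential weights and moves its separating hyperplanes by gradient steps. With $K=2^D$ leaves, their algorithm ATNC.Rnd evaluates $D+1$ region classifiers per instance and has average regret $O(\sqrt{K/T})$. The cost of its predecessor [2] is exponential in the depth.

The regret in [1] is measured against prunings of the partition that the algorithm itself produces. Finding a globally optimal partition, possibly under statistical assumptions, is left there as future work. If all classifiers can be evaluated, this stronger goal costs little: for i.i.d. data in a fixed dimension, the rate $\sqrt{K/T}$ survives up to a factor $\sqrt D$. We ask whether it also survives when only a few classifiers are evaluated per instance.

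We show that it does not, in two settings. The first has classifiers whose states change when they are visited, and it covers every learner. The second has i.i.d. data, and it covers every learner that predicts with a tree, as ATNC.Rnd does. In both, the answer is essentially $K/\sqrt{qT}$. This equals $\sqrt{K/T'}$ with $T'=qT/K$, which is about the number of instances on which the budget would pay for evaluating the entire tree.

Our lower bounds concern black-box region classifiers. This is the generality of the regret analysis in [1], which permits arbitrary classifiers and uses only their outputs. We make no claim about methods that exploit a known parametric form of these classifiers.

### A. Related Work

Competing with the prunings of a given tree along a single path goes back to [3]. Evaluation budgets are studied in prediction with limited advice [4], and our subsampling upper bounds follow label efficient prediction [5].

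Learning the partition resembles a contextual bandit problem with $K$ actions and a policy class of log-cardinality about $K$. The general theory [6] then suggests the upper bound $K/\sqrt T$. The known matching lower bounds use classes built for the purpose. Those of [7], [8] assign actions to many contexts independently. A hyperplane tree in $\mathbb R^p$ can do so for at most $p+1$ points, since its root must shatter them. The sharp bounds of [9] for proper learners and of [10] for adaptive adversaries use independent batches of experts with random advice. As in [10], our first bound uses adaptivity to handle improper learners, through a different mechanism.

For hyperplane trees in a fixed dimension, the lower bounds known to us grow only like $\sqrt K$, up to logarithmic factors. They come from the number of actions [4] or the dimension of the class [11]. Counting parameters cannot close the gap, since Theorem 3 below beats the general upper bound.

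Tree policies are trained in logarithmic time in [12], [13], where [13] bounds the regret under a realizability assumption. In [14], sparse routing is shown not to reduce the worst-case sample complexity of mixtures of experts. We show that sparse evaluation during learning can increase it by a factor of nearly $K/q$.

Our planar construction uses secret sharing from random codes [15] and its recursive composition [16]. Passing claims down a tree is inspired by the sum-check protocol [17], and replacing noisy observations by occasional exact ones follows [18]. Our improper learner uses the exponential prices of [19].

### B. Summary of Contributions

1) For classifiers that react to being evaluated, we determine the minimax regret up to absolute constants when each separator is known up to its sign. Retaining the rate of [1] requires $q=\Omega(K)$ once $T\ge K^2$ (Theorem 1).

2) For i.i.d. data in the plane, proper learners and $T\ge K^{44}$, we determine the minimax regret up to a factor $K^{o(1)}$. Retaining the rate of [1] requires $q\ge K^{1-o(1)}$ (Theorem 2).

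3) For i.i.d. data, we give an improper learner that retains this rate with $q=\sqrt K$, up to a factor polynomial in $p$, $D$ and $\log T$ (Theorem 3). It stores the stream. All our upper bounds count evaluations only, and not running time.

Section II describes the problem, Sections III–V prove the three theorems, and Section VI concludes.

## II. Problem Description

We label the nodes of a complete binary tree of depth $D\ge2$ by binary strings, with root $\lambda$, and put $K=2^D$ and $N=K/2$. At time $t$, the environment fixes a feature vector $\boldsymbol x_t\in\mathbb R^p$, a label $y_t\in\{-1,1\}$, and the output $f_{t,n}\in\{-1,1\}$ of the region classifier at each node $n$. An *evaluation* reveals one output.

The learner sees $\boldsymbol x_t$, adaptively evaluates some outputs of round $t$, and predicts $\hat y_t\in\{-1,1\}$. It then sees $y_t$ and may evaluate further outputs of this or any earlier round. It has *budget* $q$ if it makes at most $qT$ evaluations in expectation in every environment under consideration. The horizon $T$ is known, and $2\le q\le K$ throughout.

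A *base classifier* $C$ consists of a pruning and a separator $\{\boldsymbol x:\boldsymbol\phi_n^T\boldsymbol x\ge\beta_n\}$ at every inner node $n$ of the complete tree. The points of this halfspace follow the 1-branch, and $\boldsymbol\phi_n=\boldsymbol 0$ is allowed. We write $C(\boldsymbol x)$ for the terminal node of the pruning reached by $\boldsymbol x$, and $\mathcal S$ for the class of all base classifiers. In terms of the *gains* $g_{t,n}\triangleq y_tf_{t,n}$, the expected excess error rate over $C$ is

$$R_T(C)\triangleq\frac1{2T}\,E\sum_{t=1}^T\big(g_{t,C(\boldsymbol x_t)}-y_t\hat y_t\big).\tag{1}$$

### A. Environments and Learners

An environment is *reactive* if each round may depend on the earlier evaluations and their results. Such dependence is present in [1], where a classifier is trained only when it is visited. An environment is *stationary* if the records $(\boldsymbol x_t,y_t,(f_{t,n})_n)$ are i.i.d.

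A learner is *proper* if it draws some $C_t\in\mathcal S$ before seeing $\boldsymbol x_t$ and predicts $\xi_tf_{t,C_t(\boldsymbol x_t)}$. The random sign $\xi_t$ may depend on $\boldsymbol x_t$, but it is chosen before any output of round $t$ is evaluated. ATNC.Rnd has this form, with $\xi_t$ determined by its path probability. Randomized sigmoid routing is also covered, since it amounts to drawing logistic offsets $\beta_n$ in advance.

## III. Reactive Region Classifiers

For $p=D$, let $\mathcal S_\pm\subset\mathcal S$ be the class in which each node of depth $d$ has offset zero and normal $+\boldsymbol e_{d+1}$ or $-\boldsymbol e_{d+1}$.

**Theorem 1:** For every learner with budget $q$, there are a reactive environment and a $C\in\mathcal S_\pm$ such that

$$R_T(C)\ge\frac1{22}\min\Big\{1,\frac K{\sqrt{qT}}\Big\}.$$

Conversely, a proper learner with budget $q$ achieves $R_T(C)\le3K/\sqrt{qT}$ for all $C\in\mathcal S_\pm$ in every reactive environment.

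*Proof of Theorem 1 and Construction of the Environment:* We hide $N^2$ signs in the classifiers, and we remove from each bias the part that the learner has already inferred.

### A. The Environment

Draw $u_t$ uniformly from $\{0,1\}^{D-1}$, and set $\boldsymbol x_t=(2u_{t,1}-1,\ldots,2u_{t,D-1}-1,1)^T$. The label $y_t$ is an independent fair sign. For each pair $a=(u,n)$ of strings of length $D-1$, draw an independent fair sign $z_a$ once and for all. Let $\theta_{t,a}$ be its conditional mean given the learner's observations before round $t$.

Put $\epsilon=\frac14\min\{1,N/\sqrt{qT}\}$. In round $t$, independently for each node $n$ of depth $D-1$, draw $g_{t,n1}$ with mean

$$\epsilon\,(z_a-\theta_{t,a}),\qquad a=(u_t,n),$$

and set $g_{t,n0}=-g_{t,n1}$. The gains of inner nodes are independent fair signs. The outputs are $f_{t,n}=y_tg_{t,n}$.

The likelihood of the observations is a product of factors, each involving at most one $z_a$. Hence the signs remain independent under the posterior. Given the past observations, the gains drawn in round $t$ are therefore independent and fair. It follows that the outputs of round $t$ are jointly independent of $y_t$, so $E[y_t\hat y_t]=0$ for every learner.

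### B. The Competitor

To track the posterior, reveal $y_t$ at the start of its round, which does not affect the posterior at the end of the round. Suppose that a new gain $g=g_{s,n1}$ of the pair $a$ is revealed while the posterior mean of $z_a$ is $\theta$. By Bayes' rule, this mean changes by

$$\frac{g\epsilon(1-\theta^2)}{1+g\epsilon(\theta-\theta_{s,a})},$$

which has magnitude at most $2\epsilon$. The posterior means are martingales starting at zero, and one evaluation moves at most one of them. Thus $\sum_aE\theta_{t,a}^2\le4\epsilon^2qT$ for every $t$.

For $j\in\{0,1\}^{D-1}$, define an unpruned $C_j\in\mathcal S_\pm$ as follows. At depth $d<D-1$, use the normal $(-1)^{j_{d+1}}\boldsymbol e_{d+1}$, so that $u_t$ reaches $n=u_t\oplus j$. At that node, use $z_{(n\oplus j,n)}\boldsymbol e_D$. Since $E[z_a\theta_{t,a}]=E\theta_{t,a}^2$, the expected gain of $C_j$ in round $t$, averaged over $j$, is

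$$\frac{\epsilon}{N^2}\sum_a\big(1-E\theta_{t,a}^2\big)\ge\epsilon\Big(1-\frac{4\epsilon^2qT}{N^2}\Big)\ge\frac{3\epsilon}4.$$

By (1), some fixed $z$ and $j$ give $R_T(C_j)\ge3\epsilon/8$, which implies the lower bound.

### C. The Upper Bound

After each round, evaluate all nodes with probability $\kappa=q/(4K)$. Including the evaluation used to predict, the expected cost per round is at most $1+2K\kappa\le q$. Run exponential weights over $\mathcal S_\pm$, using the zero-one losses divided by $\kappa$ on the selected rounds and zero on the others. These estimates are nonnegative and unbiased, with second moments at most $1/\kappa$. With learning rate $\eta$, the usual analysis [5] gives

$$TR_T(C)\le\frac{\ln|\mathcal S_\pm|}{\eta}+\frac{\eta T}{2\kappa}.$$

Each inner node stops or uses one of two signs, so there are at most $3^K$ distinct classifiers. Optimizing $\eta$ gives $R_T(C)\le\sqrt{8\ln3}\,K/\sqrt{qT}$. □

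*Remark 1:* The lower bound also holds for $\mathcal S$ with $p=1$. Let $x_t$ be the integer with binary digits $u_t$. The instances reaching a node of depth $d$ in $C_j$ share their first $d$ digits, so a threshold determines the next digit.

## IV. Stationary Data: Proper Learners

One may hope that the obstacle disappears under statistical assumptions. For proper learners, it persists even with i.i.d. data in two dimensions.

**Theorem 2:** Let $p\ge2$ and $T\ge K^{44}$. Put $b=\lfloor\log_2\log_2T\rfloor-3$ and $h=\lceil(D-1)/b\rceil$. For every proper learner with budget $q$, there are a stationary environment and a $C\in\mathcal S$ such that

$$R_T(C)\ge10^{-3-5h/2}\,\frac K{\sqrt{qT}}.\tag{2}$$

Conversely, a proper learner with budget $q$ achieves $R_T(C)=O\big(\sqrt{pD}\,K/\sqrt{qT}\big)$ for all $C\in\mathcal S$ in every stationary environment.

Since $b\ge\log_2D$, the right side of (2) is at least $2^{D-O(D/\log D)}/\sqrt{qT}$. If also $T\ge2^{4K}$, then $h=1$ and it is $\Omega(K/\sqrt{qT})$.

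*Proof of Theorem 2 and Construction of the Environment:* There are again $N$ ways to assign regions to nodes, indexed by a *key* $j$. The difficulty is that, with stationary data, a learner could test a key by sampling a few leaves. We prevent this by making the quality of a key a secret shared among its leaves. It suffices to prove (2) for $p=2$, since we can place the features in a plane.

### A. Recursive Secret Sharing

For every even $k$, there are a subspace $U^0\subset\mathbb F_2^k$ and a coset $U^1$ of it such that:

- words of $U^0$ and $U^1$ differ in more than $k/10$ positions;
- a uniform word of either set is uniform on any set of at most $k/10$ positions.

Indeed, fewer than $2^{k/2}$ words have weight at most $k/10$, because the binary entropy of $0.1$ is below $1/2$. A nonzero word is orthogonal to the span of $k/2$ random vectors with probability $2^{-k/2}$. Some such span $U^0$ therefore has no nonzero dual word of weight at most $k/10$, which gives the second property for all its cosets. The balls of radius $k/10$ around $U^0$ do not cover $\mathbb F_2^k$, which gives a coset with the first property.

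Choose depths $0=d_0<\cdots<d_h=D-1$ with $d_i-d_{i-1}\le b$. Fix such sets $U_i^0,U_i^1$ of word length $k_i=2^{d_i-d_{i-1}}$. A *sharing* of a bit $s$ assigns a bit $c(u)$ to every string $u$ whose length is one of $d_0,\ldots,d_h$, such that $c(\lambda)=s$ and

$$\big(c(uw)\big)_{|w|=d_i-d_{i-1}}\in U_i^{c(u)}\qquad\text{whenever }|u|=d_{i-1}.$$

Its *shares* are the $N$ bits with $|u|=D-1$. A *random sharing* chooses these words uniformly and independently from the top down. Put $\delta=10^{-h}$.

**Lemma 1:** A sharing of 0 and a sharing of 1 differ in at least $\delta N$ shares. Any fixed set of fewer than $\delta N$ shares of a random sharing has the same law for $s=0$ and $s=1$.

*Proof:* We use induction on $h$, the case $h=0$ being trivial. The top words of the two sharings differ in more than $k_1/10$ positions, and each such position produces at least $10\delta N/k_1$ different shares.

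For the second claim, call a position of the top word heavy if at least $10\delta N/k_1$ of the chosen shares lie below it. Fewer than $k_1/10$ positions are heavy, so their bits are jointly uniform. Given the top word, the subtrees are independent. By induction, the law of the chosen shares below any other position does not depend on its bit. □

We next express sharings by conditions between parents and children. Call the strings $u$ with $|u|\le D-1$ *cells*. A *state* of $u$ consists of a key $j\in\{0,1\}^{D-1}$ and a second component:

- If $d_{i-1}\le|u|<d_i$, this is a word $W\in U_i^0\cup U_i^1$, with $W\in U_1^0$ when $i=1$. The *orientation* of the state is $j_{|u|+1}$.
- If $|u|=D-1$, this is a bit, which is also the orientation.

Let $u$ have state $(j,W)$, where $d_{i-1}\le|u|<d_i$. A state of a child $v$ is *compatible* with it if it has key $j$ and satisfies the following. If $|v|<d_i$, its word is $W$. If $|v|=d_i$ and $s$ is the entry of $W$ indexed by the last $d_i-d_{i-1}$ letters of $v$, then its word lies in $U_{i+1}^s$ (or, for $i=h$, its bit is $s$).

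Everywhere compatible assignments of states correspond exactly to pairs $(j,c)$, where $c$ is a sharing of 0. With $k=2^b$, a cell has at most $m=N2^k$ states.

### B. Embedding the States in the Plane

*Lines.* Split the plane recursively, using one line for each cell and distinct directions for distinct cells. Label the sides of each line 0 and 1. Choose the line of each child to cross the line of its parent in the interior of the parent's region. It then also passes through the child's region.

Replace the line of $u$ by distinct nearby parallel lines $L_{u,\sigma}$, one for each state $\sigma$. We call them *state lines*. The *separator of $\sigma$* sends side $s$ of its line to branch $s\oplus o$, where $o$ is the orientation of $\sigma$. For $|u|\le D$, let $Q_u$ be the open convex set of points lying on side $u_{i+1}$ of every line of the prefix $u_1\cdots u_i$, for all $i<|u|$. If the parallel lines are close enough, then every $Q_u$ is nonempty, every line of $u$ meets $Q_u$, and every line of a child of $u$ crosses every line of $u$ inside $Q_u$.

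*Markers.* On each line $L_{v,\tau}$, place two positive markers in $Q_v$, called *anchors*. If $v$ has parent $u$, also place a pair of *check markers* on $L_{v,\tau}\cap Q_u$ for each state $\sigma$ of $u$ with which $\tau$ is compatible. They lie next to the crossing with $L_{u,\sigma}$, a positive one on the side belonging to $v$ and a negative one on the other side. Take them so close to the crossing that different pairs occupy disjoint intervals and no other line of $u$ meets such an interval. The signs of the check markers then alternate along $L_{v,\tau}$. Each line of the root receives a single positive check marker.

Choosing the markers one at a time, and avoiding finitely many positions each time, we ensure two more properties. Each marker lies on only one state line, and three markers are collinear only if they lie on one state line. For each $|u|=D-1$, we also choose a *probe* $\boldsymbol x_u\in Q_{u0}$ off all state lines.

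*Dipoles.* Replace a marker $\boldsymbol w\in L_{v,\tau}$ of sign $s$ by the two points $\boldsymbol w\pm r\boldsymbol\nu$, with *charges* $\pm s$ and *level* $|v|$. Here $\boldsymbol\nu$ is the unit normal pointing to the side that $\tau$ sends to the 1-branch. We use $r=r_1$ for check markers and $r=r_0$ for anchors. A set *splits* such a dipole if it contains exactly one of its points. Let $X$ be the set of all dipole points.

Taking first $r_1$ and then $r_0$ small enough, all these points and the probes are distinct, and the following hold.

- **(P1)** Both points of a dipole lie strictly on the same side as its marker of every other state line.
- **(P2)** If a halfplane splits three or more dipoles, they all belong to one state line. This holds because no line meets three sufficiently small discs with noncollinear centers.
- **(P3)** If a halfplane contains the positive but not the negative point of both anchors of $L_{v,\tau}$, then it agrees with the separator of $\tau$ on $X$ and on the probes. Indeed, as $r_0\to0$, its boundary tends to $L_{v,\tau}$, while all the remaining points stay bounded away from that line.

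There are fewer than $K$ cells, so

$$|X|\le2Km(2+2m)\le2K^34^k.\tag{3}$$

### C. Rigidity of the Best Trees

Let $\chi_d(Z)$ be the total charge of the level-$d$ points in a set $Z$, and put $\omega=2^{-7}$. Define the *score* of an unpruned tree $C$ by

$$\Phi(C)\triangleq\sum_{|n|<D}\omega^{|n|}\,\chi_{|n|}\big(\{\boldsymbol x:\boldsymbol x\text{ reaches }n1\}\big).$$

For a key $j$ and a sharing $c$ of 0, let $C_{j,c}$ be the tree that places the separator of the state of each cell $u$ at the node $u\oplus(j_1\cdots j_{|u|})$. It sends the probe $\boldsymbol x_u$ to the leaf $(u\oplus j)\,c(u)$. Call a tree *legal, with key $j$*, if it routes $X$ and the probes as some $C_{j,c}$ does. The routing of the probes determines the key.

**Lemma 2:** Every legal tree has score $\Phi^*=3\sum_{d<D}(2\omega)^d$. Every other unpruned tree in $\mathcal S$ has score at most $\Phi^*-\omega^{D-1}/2$.

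*Proof:* Match the root to the cell $\lambda$ and proceed downward. Call a node matched to $v$ *correct* if its halfplane agrees, on $X$ and the probes, with the separator of a state of $v$ that is compatible with the state found at its parent. At the root, any state qualifies. Match the children of a correct node to $v0$ and $v1$ according to the sides they receive.

Consider an inner node $n$ of depth $d$, matched to $v$ and using the halfplane $H$. The points of $X$ that reach $n$ are those in the convex set $Z$ cut out by the state lines found at its ancestors. This set contains $Q_v$ and is disjoint from $Q_{v'}$ for all other cells $v'$ of length $d$. By (P1), it splits no dipole of level $d$ or more. We claim that

$$\chi_d(Z\cap H)=3\ \text{ if $n$ is correct},\qquad\chi_d(Z\cap H)\le2\ \text{ otherwise}.\tag{4}$$

First suppose that $H$ agrees with the separator of some state $\tau$ of $v$. It then splits exactly the dipoles of $L_{v,\tau}$, and the anchors contribute 2. A check pair placed for a parent state other than the actual one lies entirely inside or entirely outside $Z$, so it contributes 0. The pair for the actual parent state exists exactly when $\tau$ is compatible, and it contributes 1. At the root, the single check marker contributes 1. Thus (4) holds for such $H$.

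It remains to show that every $H$ with $\chi_d(Z\cap H)\ge3$ is of this kind. By (P2), the dipoles split by $H$ belong to one state line, which has level $d$. They share the normal $\boldsymbol\nu$, so $H$ takes the point $\boldsymbol w+r\boldsymbol\nu$ from all of them or from none. By convexity, the check dipoles that lie in $Z$ and are split by $H$ are consecutive along the line. Their signs alternate, so they contribute at most 1. Both anchors must therefore lie in $Z$ and contribute 1 each. The line then belongs to $v$, and (P3) proves the claim.

We also need a bound for the levels below an incorrect node. For $d'\ge d$ and any halfplanes $H_1,\ldots,H_l$,

$$\chi_{d'}(Z\cap H_1\cap\cdots\cap H_l)\le8l.\tag{5}$$

Only dipoles split by some $H_i$ contribute, and by (P2) they belong to at most $2l$ state lines. One state line contributes at most 4 to any convex set: at most 2 from its anchors, and at most 1 from each of its two rows of alternating check charges. This proves (5).

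By (4) and (5), the subtree of a matched but incorrect node of depth $d$ contributes at most

$$\omega^d\Big(2+\sum_{e\ge1}8(e+1)(2\omega)^e\Big)<\frac52\,\omega^d$$

to the score. The corresponding terms of $\Phi^*$ sum to at least $3\omega^d$. Every inner node is either correct or lies in exactly one such subtree. Hence one incorrect matched node lowers the score by at least $\omega^{D-1}/2$. If there is none, then the states are everywhere compatible and the tree is legal. Finally, all inner nodes of $C_{j,c}$ are correct, so legal trees have score $\Phi^*$. □

### D. The Environment

Let $z=(z_j(u))$ be an $N\times N$ array of bits, and put

$$\epsilon=\frac{\delta^{3/2}N}{\sqrt{512\,qT}}.$$

With probability $1/2$ each, $\boldsymbol x_t$ is uniform on $X$ or uniform on the probes. The label is an independent fair sign. Given $\boldsymbol x_t$, the gains are independent, with the following means:

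- an inner node has mean 0;
- a leaf $\ell$ has mean $\frac12(1+\omega^d\chi\,\ell_{d+1})$ at a point of $X$ with level $d$ and charge $\chi$;
- a leaf $ns$, where $s\in\{0,1\}$, has mean $\epsilon\,\mathbb 1_{\{s=z_{n\oplus u}(u)\}}$ at the probe $\boldsymbol x_u$.

Let $V(C)$ be the expected gain of $C$. All means are nonnegative and those of inner nodes vanish, so neither pruning nor the sign $\xi_t$ can increase the expected gain. For an unpruned tree,

$$V(C)=\frac14+\frac{\Phi(C)}{4|X|}+\frac\epsilon2\,\alpha(C),$$

where $\alpha(C)$ is the fraction of probes sent to a leaf of mean $\epsilon$. In particular, $\alpha(C_{j,c})$ is the fraction of shares on which $c$ agrees with the row $z_j$.

Under the law $P_\varnothing$, let the rows of $z$ be the shares of independent random sharings of 1. Under $P_J$, let row $J$ come instead from a random sharing of 0. Then a legal tree with key $J$ attains $\alpha=1$. Denote its value by $V^*$.

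By Lemma 1, legal trees with other keys have value at most $V^*-\epsilon\delta/2$. By Lemma 2 and (3), illegal trees fall short of $V^*$ by at least

$$\frac{\omega^{D-1}}{8|X|}\ge\frac8{K^{10}4^k}\ge\frac{8K}{\sqrt T}\ge\epsilon,$$

where we used $K^{11}\le T^{1/4}$ and $4^k\le T^{1/4}$. Let $F_{t,J}$ be the event that the unpruned version of $C_t$ is legal with key $J$. Outside this event, the learner's conditional expected gain in round $t$ is at most $V^*-\epsilon\delta/2$.

### E. The Key Remains Hidden

The bit $z_j(u)$ affects only the gains of the two children of $u\oplus j$ at the probe $\boldsymbol x_u$. We may generate these gains from two i.i.d. tapes, reading the next entry whenever a new output is evaluated.

Put $l=\lfloor(\delta/(8\epsilon))^2\rfloor$. Consider the joint law of the first $l$ entries of both tapes under the two values of the bit. The relative entropy between these laws is $\frac{l\epsilon}2\ln\frac{1+\epsilon}{1-\epsilon}\le2l\epsilon^2$. By Pinsker's inequality, their total variation distance is some $\eta\le\epsilon\sqrt l\le\delta/8$. We can therefore toss an independent coin for the pair $(j,u)$ and, with probability $1-\eta$, draw these entries from a law that does not depend on the bit.

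Call the pair *exposed* if its coin fails or if it is evaluated more than $l$ times. The whole interaction can be simulated while reading only the bits of exposed pairs. Under $P_\varnothing$, the expected number of exposed pairs is at most

$$\frac{\delta N^2}8+\frac{qT}{l+1}\le\frac{\delta N^2}8+\frac{64\epsilon^2qT}{\delta^2}=\frac{\delta N^2}4.$$

Let $B_J$ be the event that at least $\delta N$ pairs of row $J$ are exposed. Markov's inequality gives $\frac1N\sum_JP_\varnothing(B_J)\le\frac14$.

Fix the other rows and all the randomness of the simulation. A run outside $B_J$ is specified by the values of fewer than $\delta N$ bits of row $J$. By Lemma 1, it has the same probability under $P_J$ and $P_\varnothing$. Hence $P_J(F_{t,J})\le P_\varnothing(F_{t,J})+P_\varnothing(B_J)$. The events $F_{t,J}$ are disjoint for distinct $J$, so

$$\frac1N\sum_JP_J(F_{t,J})\le\frac1N+\frac14\le\frac34.$$

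By (1), the regret averaged over $J$ and $z$ is at least $\epsilon\delta/16\ge10^{-3}\delta^{5/2}K/\sqrt{qT}$. Fixing a suitable $J$ and $z$ gives a stationary environment satisfying (2).

### F. The Upper Bound

Evaluate all nodes after every $G$th round, where $G=\lceil4K/q\rceil$. Predict with a base classifier that makes the fewest errors on these complete records. This respects the budget.

By Sauer's lemma, $\mathcal S$ routes $i\ge p+1$ points in at most $\big(1+(ei/(p+1))^{p+1}\big)^K$ ways. Its error indicators therefore have VC dimension $v=O(pDK)$. Empirical risk minimization on $i$ records has expected excess error $O(\sqrt{v/i})$ [20]. Averaging over time gives $O(\sqrt{Gv/T})$, as claimed. □

*Remark 2:* The recursion is what makes the bound apply to horizons polynomial in $K$. With one layer of sharing, our argument needs $\log T=\Omega(K)$, and so it would not exclude a guarantee of order $\sqrt{K\log T/T}$. We have not optimized the exponent 44.

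## V. Stationary Data: An Improper Learner

Theorem 1 uses reactivity, and Theorem 2 uses properness. We now show that the two cannot both be dropped. Here $\tilde O$ hides a factor polynomial in $p$, $D$ and $\log T$.

**Theorem 3:** There is a learner with budget $q$, which stores and revisits past records, such that in every stationary environment and for all $C\in\mathcal S$,

$$R_T(C)=\tilde O\Big(\sqrt{\frac KT}+\frac{K^{3/4}}{\sqrt{qT}}\Big).$$

*Proof of Theorem 3 and Construction of the Algorithm:* Each node claims a region in which its classifier improves the current predictions. Prices limit the overlap of the claims, and nodes with a common ancestor share information on where to search.

### A. Preliminaries

Fix the first $t\ge K$ records and an accuracy $\epsilon\in[1/t,1]$. A *router* $\pi$ maps each $\boldsymbol x$ to a probability vector over the nodes, and predicts with a node drawn from it. Put $r_{i,n}=\mathbb 1_{\{f_{i,n}=y_i\}}$ and $r_{i,\pi}=\sum_n\pi_n(\boldsymbol x_i)r_{i,n}$. Let $\mathrm{gap}(\pi)$ be the best empirical accuracy in $\mathcal S$ minus that of $\pi$.

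Let $\mathcal P$ contain one intersection of at most $D$ halfspaces for each subset of the records that such an intersection can cut out. Inclusions between these polytopes refer to the records, and $|P|$ is the fraction of records in $P$. By Sauer's lemma, $|\mathcal P|\le(t+1)^{(p+1)D}$. Hence $\Lambda=\lceil4(p+1)D\log_2(t+1)\rceil$ satisfies $2^\Lambda\ge32Kt|\mathcal P|$. The *advantage* of node $n$ on $P$ is

$$A_n(P)\triangleq\frac1t\sum_{i:\,\boldsymbol x_i\in P}(r_{i,n}-r_{i,\pi}).$$

One pass of the algorithm uses two powers of two, $\Delta\in[\epsilon,1]$ and $\gamma\in[\Delta/(4K),1]$. Each has at most $\Lambda$ possible values. Set

$$s=\Big\lceil\frac{1360\Lambda}{\gamma\Delta}\Big\rceil,\qquad\rho=\min\Big\{1,\frac{64\Lambda^2\sqrt K\,\gamma}\Delta\Big\}.$$

Separately for each node $n$, draw $s$ independent pairs $(i,n')$, with $i$ uniform and $n'\sim\pi(\boldsymbol x_i)$. Let $\hat A_n(P)$ be the average of $\mathbb 1_{\{\boldsymbol x_i\in P\}}(r_{i,n}-r_{i,n'})$. Computing it for all $P\subseteq H$ takes two evaluations per drawn record in $H$.

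The terms lie in $[-1,1]$ and have variance at most $|P|$. By Bernstein's inequality, the bound

$$|\hat A_n(P)-A_n(P)|\le\Delta|P|/16+\gamma/4\tag{6}$$

fails with probability at most $2e^{-s\gamma\Delta/136}$. It therefore holds for all $n$ and $P$ with probability at least $1-2^{-10\Lambda}$.

Each node of depth $\lfloor D/2\rfloor$ forms a *group* with its descendants, and each shallower node forms its own group. There are at most $2\sqrt K$ groups, each with at most $3\sqrt K$ nodes. A *hint* is an $H\in\mathcal P$ with $|H|\le\rho$.

The *load* of a point is the number of polytopes claimed so far in the pass that contain it. The current price of $P$ is

$$\mathrm{pr}(P)\triangleq\frac\Delta{8t}\sum_{i:\,\boldsymbol x_i\in P}2^{\mathrm{load}(\boldsymbol x_i)}.$$

Call $P$ *acceptable* for $n$ if $\hat A_n(P)\ge2\,\mathrm{pr}(P)+\gamma/2$ when $n$ is processed. Let $a_n(H)\in\{0,1\}$ indicate whether $H$ contains an acceptable polytope.

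> **Algorithm 1:** One pass.
>
> 1. In each group, give every hint weight 1.
> 2. For each node $n$, in a fixed order:
>    - With probability $\rho$, *explore*: set $H=\mathbb R^p$, and double the group's weight of every hint $H'$ with $a_n(H')=1$.
>    - Otherwise, draw a hint $H$ in proportion to the group's weights.
>    - Claim an acceptable $P_n\subseteq H$ if there is one. Otherwise set $P_n=\emptyset$.
> 3. Return $\pi'(\boldsymbol x)=\pi(\boldsymbol x)+\frac1{2\Lambda}\sum_n\mathbb 1_{\{\boldsymbol x\in P_n\}}(\boldsymbol e_n-\pi(\boldsymbol x))$ where the load is at most $2\Lambda$, and $\pi'(\boldsymbol x)=\pi(\boldsymbol x)$ elsewhere.

### B. Analysis of One Pass

A node's hint is independent of its own draws, so the node makes at most $4\rho s$ evaluations in expectation. A pass thus costs $\tilde O(K^{3/2}/\epsilon^2)$.

Since $\hat A_n\le1$, a record in an acceptable polytope has $2^{\mathrm{load}}\le4t/\Delta\le4t^2$. The load of a record therefore never exceeds $2\Lambda$, and

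$$\mathrm{gap}(\pi')=\mathrm{gap}(\pi)-\frac\Gamma{2\Lambda},\qquad\Gamma\triangleq\sum_nA_n(P_n).\tag{7}$$

Condition on draws satisfying (6). As $\mathrm{pr}(P)\ge\Delta|P|/8$, each claim has $A_n(P_n)\ge\mathrm{pr}(P_n)+\gamma/4$. It raises the price of the whole sample by $\mathrm{pr}(P_n)$. Thus $\Gamma\ge0$, the total rise in price is at most $\Gamma$, and there are at most $4\Gamma/\gamma$ claims.

We show that if $\mathrm{gap}(\pi)\ge\Delta$, then some admissible $\gamma$, independent of the draws, satisfies

$$E\Gamma\ge\Delta/(512\Lambda).\tag{8}$$

Let $P_n^*$ be the disjoint regions of the terminal nodes of an empirically best base classifier. Put $b_n=A_n(P_n^*)-\Delta|P_n^*|/2$. These at most $K$ numbers sum to at least $\Delta/2$, and those below $\Delta/(4K)$ contribute at most $\Delta/4$. Hence, for some admissible $\gamma$, at least $\Delta/(8\Lambda\gamma)$ nodes have $b_n\in[\gamma,2\gamma)$.

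For each group containing a terminal node, let $H^*$ be the region of its top node. These regions are disjoint. Discard the groups with $|H^*|>\rho$. There are none if $\rho=1$, and otherwise they contain at most $3\sqrt K/\rho\le\Delta/(16\Lambda\gamma)$ nodes. At least $\Delta/(16\Lambda\gamma)$ of the selected nodes remain.

For each of them, (6) gives $\hat A_n(P_n^*)\ge\Delta|P_n^*|/4+3\gamma/4$. So $P_n^*$ is acceptable unless its price has risen by more than $\gamma/8$. By disjointness, this happens for at most $8\Gamma/\gamma$ nodes. Summing over the nodes of the remaining groups,

$$\sum_na_n(H^*)\ge\frac\Delta{16\Lambda\gamma}-\frac{8\Gamma}\gamma.\tag{9}$$

If $\rho=1$, every node counted in (9) makes a claim, and (8) follows.

If $\rho<1$, let $\bar a_n$ be the average of $a_n$ under the group's weights just before $n$ is processed. Node $n$ makes a claim with conditional probability at least $\bar a_n$. An exploration multiplies the group's total weight by $1+\bar a_n$. Comparing the final total with the weight of $H^*$ gives, within each remaining group,

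$$\sum_{n\text{ explores}}a_n(H^*)\le\Lambda+2\sum_{n\text{ explores}}\bar a_n.$$

The exploration coin of $n$ is independent of $a_n$ and $\bar a_n$. Taking expectations, dividing by $\rho$ and summing over the groups yields

$$E\sum_na_n(H^*)\le\frac{2\sqrt K\Lambda}\rho+\frac{8E\Gamma}\gamma=\frac\Delta{32\Lambda\gamma}+\frac{8E\Gamma}\gamma.$$

Together with (9), this proves (8).

### C. From Passes to Regret

Start with the router that always chooses the root. In each pass, choose $(\Delta,\gamma)$ uniformly among the admissible pairs. If $\mathrm{gap}(\pi)>2\epsilon$, some admissible $\Delta$ lies between $\mathrm{gap}(\pi)/2$ and $\mathrm{gap}(\pi)$. The gap never increases when (6) holds, and it increases by at most 1 otherwise. With $\kappa=2^{-12}\Lambda^{-4}$, (7) and (8) therefore give, for every $\pi$,

$$E[\mathrm{gap}(\pi')\mid\pi]-2\epsilon\le(1-\kappa)\big(\mathrm{gap}(\pi)-2\epsilon\big)+2^{-10\Lambda}.$$

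After $\Lambda/\kappa$ passes, the expected gap is at most $3\epsilon$, at an expected cost of $\tilde O(K^{3/2}/\epsilon^2)$.

The final router is a fixed function of the indicators of $\tilde O(K)$ halfspaces. All routers of this form produce at most $M=\exp(\tilde O(K))$ vectors $(r_{i,\pi})_{i\le t}$ on any $t$ records. By symmetrization and the finite class lemma [20], the expected largest difference between their empirical and true accuracies is $O(\sqrt{\ln M/t})$. The router's expected excess error over any $C\in\mathcal S$ is thus at most $3\epsilon+\tilde O(\sqrt{K/t})$.

Recompute the router at times $t=K,2K,4K,\ldots$ below $T$. Choose $\epsilon=\tilde O(K^{3/4}/\sqrt{qt})$, with $\epsilon\ge1/t$, so that the expected cost is at most $qt/4$. Skip the computation if this requires $\epsilon>1$. Each prediction takes one evaluation, so the total expected cost is at most $T+qT/2\le qT$. The first $K$ rounds contribute at most $\min\{1,K/T\}\le\sqrt{K/T}$ to the regret. Summing over the later epochs completes the proof. □

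## VI. Conclusion

Evaluating one path suffices to compete with the prunings of a tree at the rate $\sqrt{2^D/T}$. With black-box region classifiers, competing with the best partition under a comparable budget changes the depth dependence from $2^{D/2}$ to essentially $2^D$. This holds for all learners when the classifiers are reactive. It also holds for proper learners on i.i.d. planar data with $T\ge2^{44D}$. On i.i.d. data, overlapping regions and stored records reduce the dependence to $2^{3D/4}$.

We do not know the optimal exponent for improper learners on stationary data. It also remains open whether a comparable obstacle exists when the region classifiers are perceptrons whose parameters the learner can inspect.
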